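# Touch Based Localization with a Guarantee That Depends Only on the Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis Pruning localizes an object by touching it until a prescribed amount of probability mass has been removed from $n$ pose hypotheses. The known approximation ratios for this problem grow with $\ln(Q/\eta)$, where $Q$ is the target and $\eta$ is the smallest margin by which it can be missed. With Gaussian weights or a skewed prior, $\eta$ can be exponentially small, and the ratios are then at least linear in the number of actions. We show that the greedy policy really can lose a linear factor, even with two equally likely hypotheses. We then give a polynomial time randomized policy that reaches the exact target with expected cost $O(\log n)$ times the optimum. The ratio does not depend on $\eta$, the prior, the noise, the discretization, the costs or the number of actions. It is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On every realization, the policy also costs at most twice as much as greedy.

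## I. Introduction

A robot that is unsure of an object's pose can find it by touch. Every touch takes time, so the robot should choose each one in light of what it has already felt. Computing the best such strategy is intractable, and we would like an efficient one whose cost is provably close.

Javdani et al. [1] proposed two objectives for this task, Hypothesis Pruning (HP) and Weighted Hypothesis Pruning (WHP). Each observation removes mass from the hypotheses that disagree with it, and the robot stops once mass $Q$ is gone. Their main theorem states that greedy selection is within $1+\ln(Q/\eta)$ of the optimal average cost, and within $1+\ln(Q/(\delta\eta))$ of the optimal worst case cost. Here $\eta$ is the smallest positive shortfall from $Q$, and $\delta$ is the smallest probability of a noisy realization. The general result behind the first bound later needed repair. The best published replacement we know of is $4(1+\ln(Q/\eta))$ [5].

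These bounds are logarithmic only if $\eta$ is not too small. In WHP, a wrong hypothesis can be downweighted by every action without being removed. With $m$ actions, $\ln(Q/\eta)$ can then exceed $m$. A better analysis of greedy would not help, since its true ratio can be $\Omega(m)$ with only two hypotheses (Section V).

We remove $\eta$ from the average case guarantee by changing what the robot does near the target. Our policy is greedy until the shortfall is at most $1/(2n^2)$. From there on, observations can be treated as independent at a constant factor loss. The policy then selects batches of actions so as to remove some mass that the optimal policy would have left. This surplus lets a final greedy run aim beyond the target, and so cross it quickly. The resulting ratio is $O(\log n)$ (Theorem 1). We do not improve the worst case ratio, but we retain that of greedy up to a factor of two.

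## II. Related Work

Golovin and Krause [2] introduced adaptive submodularity and the covering bounds used in [1]. Nan and Saligrama [3] found an error in the average case proof, and Harris and Nagarajan [4] gave a counterexample to the general statement. Esfandiari et al. [6] proved a logarithmic bound that also involves the number of actions and their costs. Al-Thani et al. [5] obtained $4(1+\ln(Q/\eta))$. For independent observations, Hellerstein et al. [7] obtained $1+\ln(Q/\eta)$. All of these analyze greedy selection and depend on $\eta$. They do give $O(\log n)$ for HP with a uniform prior, where all masses are multiples of $1/n$. Our improvement concerns WHP with any prior, and HP with a general prior.

Gupta et al. [8] gave an $O(\log n)$ approximation for identifying a hypothesis under any prior, and simpler algorithms followed [9], [10]. In that problem tests are noise-free and every wrong hypothesis must be eliminated. Navidi et al. [11] allow general submodular goals, and Jia et al. [12] add noise. Their ratios for general goals contain the logarithm of a separability parameter, which plays the role of $\eta$.

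Ratios that do not depend on the numbers in the input are known for some structured goals. Examples are deterministic weighted partial cover [13] and stochastic knapsack cover [14]. The work closest to our method is that of Ghuge et al. [16], who build on the critical scale idea of Jiang et al. [15]. For one additive reward, they find a set of cost $O(B)$ that is likely to collect as much as any adaptive policy of cost $B$. We need such a comparison for a sum of $n$ concave functions of additive rewards. The scales may all differ, and we do not know how the optimal policy divides its gain among the terms.

We borrow several other ideas. The analysis by doubling budgets follows [17], [5]. The fact that a decision to perform an action does not depend on that action's outcome is used as in [14]. Our batches treat hypotheses as voters who share the cost of actions, with thresholds set by quantiles. This is inspired by approximately stable committee selection [18], and the counters that find the quantiles resemble online quantile tracking [19].

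## III. Problem Formulation

Let $\mathbb A$ be a set of $m$ actions. Action $a$ has cost $c(a)>0$ and a random observation $X_a$ in a finite set $\mathbb O_a$. Each action is performed at most once, and repetition is modeled by listing copies. A *partial realization* $\psi$ is a set of action-observation pairs. A *policy* chooses its next action from the current $\psi$, possibly using random coins.

We are given a utility $f(\psi)\le Q$ that never decreases as $\psi$ grows. A policy is *feasible* if it reaches $f=Q$ with probability one. Its average cost $c_{avg}(\pi)$ is its expected total cost, over observations and coins. We write $\pi^*_{avg}$ for an optimal feasible policy, which we may take to be deterministic. The *shortfall* is $R(\psi)=Q-f(\psi)$.

The expected marginal benefit of an unperformed action is
$$\Delta(a\mid\psi)=\mathbb E\big[f(\psi\cup\{(a,X_a)\})-f(\psi)\mid\psi\big].$$
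The utility is *adaptive submodular* if $\Delta(a\mid\psi')\le\Delta(a\mid\psi)$ whenever $\psi\subseteq\psi'$ and $a$ is unperformed in $\psi'$. The policy $\pi^{greedy}$ always selects an action maximizing $\Delta(a\mid\psi)/c(a)$.

## IV. Application to Touch Localization

### A. Hypothesis Pruning

There are $n$ pose hypotheses $h$, with prior probabilities $p(h)>0$. Observing $o$ on action $a$ multiplies the mass of $h$ by a weight $\omega_{ah}(o)\in[0,1]$. Let $a_h$ be the contact time predicted by $h$. HP uses the weight $\mathbf 1[|o-a_h|\le d_T]$, and WHP uses $\exp(-|o-a_h|^2/2\sigma^2)$. We allow general weights. Define
$$p_\psi(h)=p(h)\prod_{(a,o)\in\psi}\omega_{ah}(o),\qquad M_\psi=\sum_h p_\psi(h),\qquad f(\psi)=\min\{Q,\,1-M_\psi\},$$
where $Q>0$. With $\epsilon=1-Q$, the goal is to reach $M_\psi\le\epsilon$.

### B. Assumptions

We use the assumptions made in the appendix of [1].

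- **(A1)** $\max_o\omega_{ah}(o)=1$ for all $a$ and $h$.
- **(A2)** The sum $\kappa_a=\sum_o\omega_{ah}(o)$ does not depend on $h$. Given the true hypothesis $h$, observations are independent and $\mathbb P(X_a=o\mid h)=\omega_{ah}(o)/\kappa_a$.
- **(A3)** Performing all actions always reaches the goal.

By (A2), the probability of the observations in $\psi$ is $M_\psi/\prod_{(a,o)\in\psi}\kappa_a$. By (A1), a hypothesis can keep all its mass through every action. So (A3) implies
$$\epsilon\ge\max_h p(h)\ge 1/n. \tag{1}$$

For running times, arithmetic on real numbers, including $\exp$ and $\ln$, has unit cost. Let $\omega^-$ be the smallest positive weight and $\omega^+$ the largest weight below one. *Polynomial* means polynomial in the size of the weight table and in the logarithms of $1/p_{\min}$, $1/\omega^-$, $1/(1-\omega^+)$ and $c_{\max}/c_{\min}$.

### C. A Two-Stage Policy

The first stage follows $\pi^{greedy}$ until $R(\psi)\le 1/(2n^2)$.

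The second stage plans as if the heaviest hypothesis at that moment were true. It runs one *phase* for each budget $B=c_{\min},2c_{\min},4c_{\min},\dots$, and stops as soon as the goal is reached. A phase has two parts.

1. **Sweep.** Perform $O(\log n)$ batches in expectation, each of expected cost $O(B)$. Each batch looks for a scale at which it can remove mass from about $k$ hypotheses, while a policy of cost $B$ stays ahead on far fewer. The value of $k$ is halved from about $n$ down to $1$.
2. **Finish.** If a shortfall $d>0$ remains, raise the target by $d/(16n^3)$. Select greedily for the raised target while some action makes enough progress per unit cost.

The Appendix specifies both parts. Our final policy runs this two-stage policy side by side with $\pi^{greedy}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance satisfying (A1)–(A3), a feasible randomized policy $\pi$, running in expected polynomial time, achieves*
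$$c_{avg}(\pi)\le C\,(1+\ln n)\;c_{avg}(\pi^*_{avg}).$$
*On every realization, $\pi$ costs at most twice as much as $\pi^{greedy}$.*

*Proof.* We bound the first stage, reduce the second to independent observations, and show that a phase is likely to finish whenever a policy of cost $B$ does. These steps are carried out in Section VII. ∎

By the last sentence of the theorem, every average case or worst case bound for greedy also holds for $\pi$, up to a factor of two.

## V. Hard Instances

We show that Theorem 1 requires a policy other than greedy, and that its ratio has the right order. Instances are given as tables of contact times, and all have $Q=1/2$.

### A. Instances for Greedy Selection

**Proposition 1.** *For each $m\ge3$, there is a WHP instance with two equally likely hypotheses and $m$ actions on which greedy has average case ratio at least $m/15$. For each $n\ge2$, there is an HP instance on which it has ratio at least $(n-1)/6$.*

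*Proof.* For WHP, take integer observations and choose $\sigma$ so that the weight at distance one is $1/m$. As in the discretization of [1], negligible weights are dropped. We keep three observations per hypothesis, with weights $1/m,\,1,\,1/m$. There are $m-1$ actions of cost $1$ whose two contact times differ by $1$. There is one action of cost $2$ whose contact times differ by $3$. The latter always eliminates a hypothesis, so the optimal cost is at most $2$.

Before the goal is reached, the two masses satisfy $R=w_1+w_2-\frac12\le\min\{w_1,w_2\}$. Every observation from a cheap action multiplies one of them by at most $1/m$. Its benefit per unit cost is thus at least $(1-1/m)R$, which exceeds the value $R/2$ of the expensive action. So greedy takes the cheap actions first.

With probability $(1+2/m)^{-(m-1)}\ge e^{-2}$, every cheap action returns the exact contact time. The true hypothesis then keeps mass $1/2$ and the other keeps positive mass, so greedy pays $m+1$. Its ratio is at least $(m+1)/(2e^2)\ge m/15$.

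For HP, use exact observations. Give $h_0$ mass $1/2$, and give the other hypotheses masses proportional to $2^{-1},\dots,2^{-(n-1)}$. For each hypothesis, one action reports whether it is true. This action costs $3$ for $h_0$ and $1$ for the others. The optimal cost is at most $3$. If $h_0$ is true, then $R$ is the total mass of the other survivors, and testing the heaviest of them has benefit at least $R/2>R/3$. So with probability $1/2$ greedy pays $n-1$. ∎

On the WHP instances $\eta\le m^{-(m-1)}$. The bounds in terms of $\eta$ are therefore $\Omega(m\ln m)$, while Theorem 1 gives a constant.

### B. Instances for Any Efficient Policy

**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in expected polynomial time has average case ratio $o(\log n)$, even for HP with unit costs and exact observations.*

*Proof.* We use the standard reduction from set cover. Give $h_0$ mass $1/2$, and divide the rest equally among $n-1$ elements. For each set, one action reports whether the true hypothesis belongs to it. Testing the sets of a minimum cover is feasible. Conversely, when $h_0$ is true, a feasible policy $\pi$ must test a cover. Simulating $\pi$ in that case yields a cover of expected size at most $2c_{avg}(\pi)$. But approximating set cover within $(1-\gamma)\ln n$ is NP-hard for every fixed $\gamma>0$ [20]. ∎

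## VI. Conclusion and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best efficiently achievable average case ratio for Hypothesis Pruning is $\Theta(\log n)$. The dependence on $\eta$ in earlier bounds comes from greedy selection near the target, and it can be avoided without relaxing the target.

Our constant $C$ is very large, and we have not tried to optimize it or to test the policy on a robot. A practical policy with the same guarantee would be useful. We also leave open whether the worst case cost admits a ratio of $O(\log n)$.

## VII. Appendix

This appendix completes the description of the policy and proves Theorem 1. A *$B$-policy* is a deterministic policy whose cost never exceeds $B$. It need not be feasible. We run it on the same observations $(X_a)$ as our own policy, and write $O$ for the random set of actions it performs. Inside a utility, a set of actions stands for those actions together with their observations.

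### A. Bounding the Greedy Stage

The first lemma is stated in [1]. We give a direct proof that includes the truncation at $Q$.

**Lemma 1.** *The utility $f$ is adaptive submodular.*

*Proof.* Fix $a$. Write $w_h=p_\psi(h)$, $M=\sum_h w_h$ and $M_o=\sum_h w_h\omega_{ah}(o)$. If $M\le\epsilon$, then $\Delta(a\mid\psi)=0$. Otherwise, since $o$ has conditional probability $M_o/(\kappa_aM)$,
$$\Delta(a\mid\psi)=M-\frac1{\kappa_aM}\sum_o M_o\max\{M_o,\epsilon\}.$$
Its right derivative in $w_h$ is $\kappa_a^{-1}\sum_o t_o$. With $\omega=\omega_{ah}(o)$ and $y=M_o/M$, the terms are
$$t_o=\begin{cases}\omega+y^2-2\omega y\ \ge(\omega-y)^2 & \text{if } M_o\ge\epsilon,\\ \omega(1-\epsilon/M)+y\epsilon/M & \text{if } M_o<\epsilon.\end{cases}$$
All are nonnegative, so $\Delta$ is nondecreasing in each $w_h$. Further observations only decrease the $w_h$. ∎

The next two lemmas are standard in substance [17], [5]. For $\beta,r>0$, let $\mathrm{Greedy}(\beta,r)$ select greedily as long as $R(\psi)>r$ and the greedy action satisfies $\Delta(a\mid\psi)\ge\beta c(a)R(\psi)$.

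**Lemma 2.** *Take any monotone adaptive submodular utility $f\le Q$, and start $\mathrm{Greedy}(\beta,r)$ with shortfall $R_0>r$. Its expected cost is at most $(1+\ln(R_0/r))/\beta$. If it stops at $\psi$ with $R(\psi)>r$, then every $B$-policy satisfies*
$$\mathbb P\big(f(\psi\cup O)=Q\mid\psi\big)\le\beta B.$$

*Proof.* Let $R_j$ be the shortfall after step $j$. The term $(R_{j-1}-R_j)/R_{j-1}$ is at most $\ln(R_{j-1}/R_j)$ for each step but the last, and at most $1$ for the last. So these terms sum to at most $1+\ln(R_0/r)$. The conditional expectation of each term is at least $\beta$ times the cost of its step. This gives the cost bound.

Now run the $B$-policy after $\psi$, reusing known observations. By adaptive submodularity, each new action $a$ has conditional expected benefit at most $\Delta(a\mid\psi)<\beta c(a)R(\psi)$. The total expected benefit is at most $\beta BR(\psi)$, and Markov's inequality applies. ∎

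**Lemma 3.** *Let $B_i=2^ic_{\min}$, and let $C^*\ge c_{\min}$ be a random variable. A process runs phases $i=0,1,\dots$ until it is done. Suppose that, given any history at the start of phase $i$:*

- *the phase has expected cost at most $KB_i$, and*
- *the probability that $C^*\le B_i$ and the process is not done after the phase is at most $1/4$.*

*Then the total expected cost is at most $10K\,\mathbb E C^*$.*

*Proof.* Let $s_i$ be the probability that phase $i$ starts. Then $s_{i+1}\le s_i/4+\mathbb P(C^*>B_i)$. Also $\sum_iB_i\mathbb P(C^*>B_i)\le2\mathbb EC^*$. So each partial sum $\Sigma$ of $\sum_iB_is_i$ satisfies $\Sigma\le B_0+\Sigma/2+4\mathbb EC^*$. Hence $\Sigma\le10\,\mathbb EC^*$. ∎

The first stage is a sequence of runs of $\mathrm{Greedy}(1/(4B_i),\,1/(2n^2))$. Let $C^*$ be the cost of $\pi^*_{avg}$. Stopping $\pi^*_{avg}$ just before its cost exceeds $B_i$ gives a $B_i$-policy, which reaches $Q$ whenever $C^*\le B_i$. By Lemmas 1–3,
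$$\mathbb E[\text{cost of the first stage}]\le40\big(1+\ln(2n^2)\big)\,c_{avg}(\pi^*_{avg}). \tag{2}$$

### B. Constructing the Independent Problem

Suppose the first stage ends at $\psi$ without reaching the goal, so that $\epsilon<M_\psi\le\epsilon+1/(2n^2)$. Let $h_0$ maximize $p_\psi(h)$. Let $\mathbb P_0$ be the law of the remaining observations when $h_0$ is true. This is a product measure, and its support lies in that of $\mathbb P(\cdot\mid\psi)$.

**Lemma 4.** *Consider any policy that starts from $\psi$ and stops as soon as the goal is reached. Its expected costs under $\mathbb P(\cdot\mid\psi)$ and $\mathbb P_0$ are within a factor of two of each other.*

*Proof.* Let $\chi$ be a set of further action-observation pairs with $M_{\psi\cup\chi}>\epsilon$. Put $w=\prod_{(a,o)\in\chi}\omega_{ah_0}(o)$ and $\kappa=\prod_{(a,o)\in\chi}\kappa_a$. Then
$$\mathbb P(\chi\mid\psi)=\frac{M_{\psi\cup\chi}/M_\psi}{\kappa},\qquad\mathbb P_0(\chi)=\frac w\kappa.$$
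By (1), $M_{\psi\cup\chi}/M_\psi\in[\frac12,1]$. Also $p_\psi(h_0)\ge M_\psi/n>1/n^2$, and
$$p_\psi(h_0)(1-w)\le M_\psi-M_{\psi\cup\chi}<1/(2n^2).$$
So $w\in[\frac12,1]$ as well.

For fixed coins, the expected cost is a sum over the $\chi$ at which the policy acts. Each term is the probability of $\chi$ times the cost of the chosen action. All these $\chi$ have $M_{\psi\cup\chi}>\epsilon$, so the two sums agree term by term up to a factor of two. ∎

From here through Lemma 8 we work under $\mathbb P_0$, with only the actions not performed in $\psi$.

We now write the goal in additive form. Let $\Lambda=m\ln(1/\omega^-)$. Put $\ell_{ah}(o)=\ln(1/\omega_{ah}(o))$ if the weight is positive, and $\ell_{ah}(o)=\Lambda+1$ if it is zero. Define
$$g_h(z)=p_\psi(h)\cdot\begin{cases}1-e^{-z}&0\le z\le\Lambda,\\ 1-e^{-\Lambda}(\Lambda+1-z)&\Lambda\le z\le\Lambda+1,\\ 1&z\ge\Lambda+1.\end{cases}$$
Each $g_h$ is continuous, concave and nondecreasing, with values in $[0,1]$. For a set $S$ of actions, let
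$$\ell_h(S)=\sum_{a\in S}\ell_{ah}(X_a),\qquad F(S)=\sum_hg_h(\ell_h(S)).$$
Then $F(S)=M_\psi-M_{\psi\cup S}$ exactly. The goal is $F(S)\ge q$, where $q=M_\psi-\epsilon$.

Let $\mu=p_{\min}(\omega^-)^m(1-\omega^+)$. For $S\subseteq S'$,
$$g_h(\ell_h(S'))-g_h(\ell_h(S))\ \text{ is either }0\text{ or at least }\mu. \tag{3}$$

Finally, for $\tau>0$ define
$$\gamma^S_h(z)=g_h(\ell_h(S)+z)-g_h(\ell_h(S)),\qquad L^S_h(\tau)=\min\{z\ge0:\gamma_h^S(z)\ge\tau\}.$$
Thus $L_h^S(\tau)$ is the increase in $\ell_h$ needed to remove a further mass $\tau$ from $h$. We set $\min\emptyset=\infty$ and $z/\infty=0$. The value $L_h^S(\tau)$ is positive and nondecreasing in $\tau$. By concavity, it is also nondecreasing in $S$.

### C. Selecting a Batch

Let $J$ be the least integer with $2^J>n$, and put $\tau_0=\mu4^{-J}$. Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest positive values of $\ell_{ah}(o)$. Let $N$ be the least positive integer with
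$$2^N\ge m\ell_{\max}/\ell_{\min}\qquad\text{and}\qquad\tau_02^N>1.$$
Fix the constants $D=120$ and $G=500D$.

A *round* is given a budget $B$, a number $k\ge1$, and the set $S$ of actions performed so far in the second stage. It first plans without acting, and then performs one batch. In this subsection, probabilities are conditional on the history before the round. We write $L_h=L_h^S$ and $\rho=k/(512B)$.

**Planning.** Keep counters $x_0,x_1,\dots,x_n$, initially zero, with indices $i_j=\lfloor x_j\rfloor$. Counter $x_h$ sets a scale for hypothesis $h\in\{1,\dots,n\}$, and $x_0$ sets a common scale of mass. For $a\notin S$ and an index vector $i$, define
$$u_{ah}(o;i)=\min\left\{1,\ \frac{\ell_{ah}(o)}{\max\{\ell_{\min}2^{i_h},\ L_h(\tau_02^{i_0})\}}\right\},$$
$$U_a(o;i)=\sum_hu_{ah}(o;i),\qquad v_a(i)=\mathbb E\min\{k,U_a(X_a;i)\}.$$
Repeat the following until $DN$ idle steps have occurred.

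- *Nomination.* If some $a\notin S$ has fewer than $N$ nominations and satisfies $v_a(i)\ge\rho c(a)$, nominate one such $a$. Define its shares by
$$\zeta_{ah}(o)=\frac{\rho c(a)}{v_a(i)}\cdot\frac{\min\{k,U_a(o;i)\}}{U_a(o;i)}\cdot u_{ah}(o;i),$$
taken to be zero if $U_a(o;i)=0$. Add $\mathbb E\zeta_{ah}(X_a)$ to each $x_h$, and add $\rho c(a)/(Gk)$ to $x_0$.
- *Idle step.* Otherwise, replace every counter $x_j$ by $\max\{x_j-1,0\}$.

There are at most $(m+D)N$ steps. The shares satisfy
$$0\le\zeta_{ah}(o)\le u_{ah}(o;i),\qquad\sum_h\zeta_{ah}(o)\le k,\qquad\sum_h\mathbb E\zeta_{ah}(X_a)=\rho c(a). \tag{4}$$
In particular, no counter rises by more than $1$ in a step.

The index *at* a step means its value just before that step. Let $i_j^*$ be the $(DN/3)$-th largest of the $DN$ values of $i_j$ at idle steps.

**Lemma 5.** *The increments of each counter total at most $2DN$. If $i^*_j\ge1$, the increments of $x_j$ at steps with $i_j\ge i_j^*-2$ total at least $DN/3$.*

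*Proof.* When $x_0\ge N$, every $L_h(\tau_02^{i_0})$ is infinite and there is no nomination. So $x_0\le N+1$ throughout. When $x_h\ge N$, an increment of $x_h$ is at most $1/m$. There are at most $mN$ nominations, so $x_h\le2N+1$ throughout. Each counter therefore ends at no more than $3N$, and it loses at most $DN$ in idle steps. This gives the first claim.

For the second, consider $\max\{x_j,i_j^*-1\}$. It starts at its least possible value. It falls by exactly $1$ at each idle step with $i_j\ge i^*_j$, and there are at least $DN/3$ of those. So it must also rise by at least $DN/3$ in total. It rises only at steps that begin with $x_j>i_j^*-2$, and by no more than the increment of $x_j$. ∎

**Execution.** Let $Y_a\in[0,1]$ be the number of nominations of $a$, divided by $N$. Include each $a\notin S$ in a batch $A$ independently with probability $Y_a$, and perform $A$.

The *threshold* of the round is $\tau=\tau_02^{i_0^*}$. Also put $\lambda_h=\ell_{\min}2^{i^*_h}$. Let $\xi_{ah}(o)$ be the average, over the nominations of $a$, of $\zeta_{ah}(o)\mathbf 1[i_h\ge i_h^*-2]$. Define $\xi'_{ah}(o)$ in the same way with $\mathbf 1[i_0\ge i_0^*-2]$. Both are zero if $a$ was never nominated. By (4),
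$$\xi_{ah}\le\min\{1,\,4\ell_{ah}/\lambda_h\},\qquad\xi'_{ah}\le\min\{1,\,\ell_{ah}/L_h(\tau/4)\}. \tag{5}$$
After observing the batch, compute
$$Z_h=\sum_{a\in A}\xi_{ah}(X_a),\qquad Z'_h=\sum_{a\in A}\xi'_{ah}(X_a),\qquad W=\sum_h\min\{1,Z_h'\}.$$
Call $h$ *short* if $i_h^*\ge1$ and $Z_h<5$. The round *succeeds* if at most $k/8$ hypotheses are short, and either $\tau=\tau_0$ or $W\ge k$.

**Lemma 6.** *A round has expected cost at most $1024DG\,B$ and succeeds with probability at least $1/2$. There are charge functions $\alpha_a:\mathbb O_a\to[0,\infty)$, fixed before the batch is drawn, such that $\alpha_a=0$ for $a\in S$ and*
$$\mathbb E\,\alpha_a(X_a)\le\frac{c(a)}{16B}. \tag{6}$$
*If the round succeeds, the following hold with $S^+=S\cup A$.*

*(i) If $\tau>\tau_0$, then $\displaystyle\sum_h\min\Big\{1,\frac{\ell_h(A)}{L_h(\tau/4)}\Big\}\ge k$.*

*(ii) Every set $O$ with $\sum_{a\in O}\alpha_a(X_a)<1$ satisfies*
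$$\sum_{h:\ \ell_h(O)>\ell_h(S^+)}\min\Big\{1,\frac{\ell_h(O\setminus S^+)}{L_h(\tau)}\Big\}\le\frac k4.$$

*Proof.* **Cost.** Lemma 5 for $x_0$ gives $\rho\sum_aY_ac(a)\le2DGk$, which is the cost bound.

**Success.** By (4), $\sum_h\mathbb EZ_h\le\rho\sum_aY_ac(a)\le2DGk$. By Lemma 5, $\mathbb EZ_h\ge D/3=40$ whenever $i_h^*\ge1$. So there are at most $6Gk$ such hypotheses. For each of them, $Z_h$ is a sum of independent variables in $[0,1]$, and
$$\mathbb P(Z_h<5)\le e^5\,\mathbb Ee^{-Z_h}\le e^{5-40(1-1/e)}<e^{-20}.$$
By Markov's inequality, more than $k/8$ hypotheses are short with probability at most $48Ge^{-20}<1/4$.

Now suppose $\tau>\tau_0$, and let $\Gamma=\sum_h\mathbb EZ'_h$. Lemma 5 and (4) give $\Gamma\ge DGk/3$ and $\mathbb EZ_h'\le2D$. For independent $V_a\in[0,1]$ with total mean $s$,
$$\mathbb E\min\Big\{1,\sum_aV_a\Big\}\ge1-\prod_a(1-\mathbb EV_a)\ge1-e^{-s}\ge\frac s{1+s}.$$
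Hence $\mathbb EW\ge\Gamma/(3D)\ge2k$.

The variable $W$ is a function of the independent pairs $(\mathbf 1[a\in A],X_a)$. Let $W^{(a)}$ be its value with $a$ deleted from $A$, which does not depend on the pair for $a$. The Efron–Stein inequality [21, Theorem 3.1] gives $\operatorname{Var}W\le\sum_a\mathbb E(W-W^{(a)})^2$. Since
$$0\le W-W^{(a)}\le\mathbf 1[a\in A]\sum_h\xi'_{ah}(X_a)\le k,$$
we get $\operatorname{Var}W\le k\Gamma$. By Chebyshev's inequality,
$$\mathbb P(W<k)\le\frac{4k\Gamma}{(\mathbb EW)^2}\le\frac{36D^2k}{\Gamma}\le\frac{108D}G<\frac14.$$
So the round succeeds with probability at least $1/2$. Statement (i) follows from $W\ge k$ and (5).

**Charges.** For $a\notin S$, define
$$\alpha_a(o)=\frac8k\Big(\sum_h\xi_{ah}(o)+\mathbf 1[Y_a<1]\min\{k,U_a(o;i^*)\}\Big).$$
By (4), the sum over $h$ has mean at most $\rho c(a)$. Since $32\rho/k=1/(16B)$, (6) will follow once we show that $v_a(i^*)\le3\rho c(a)$ when $Y_a<1$.

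Such an action was available at every idle step, so $v_a(i)<\rho c(a)$ at each of them. Fix $o$ with $U^*=U_a(o;i^*)>0$. At an idle step, let $V$ be the sum of $u_{ah}(o;i^*)$ over those $h$ for which both $i_h\le i_h^*$ and $i_0\le i_0^*$. Then $V\le U^*$ and $V\le U_a(o;i)$, so
$$\min\{k,U_a(o;i)\}\ge\frac V{U^*}\min\{k,U^*\}.$$
Each of the two index conditions fails at fewer than a third of the idle steps. So the average of $V$ over idle steps is at least $U^*/3$. Averaging the last display over idle steps and over $o$ gives $v_a(i^*)\le3\rho c(a)$.

**Statement (ii).** Every $a\in O\setminus S^+$ has $Y_a<1$, since it was not drawn. Its charge is below $1$, so the truncation at $k$ in that charge is inactive. The numbers
$$s_h=\sum_{a\in O\cap A}\xi_{ah}(X_a)+\sum_{a\in O\setminus S^+}u_{ah}(X_a;i^*)$$
therefore satisfy $\sum_hs_h<k/8$. Short hypotheses contribute at most $k/8$ to the sum in (ii). We show that every other $h$ in that sum contributes at most $s_h$.

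This is clear if $s_h\ge1$. It also follows directly from the definition of $u_{ah}$ if $\lambda_h\le L_h(\tau)$. The remaining case is $s_h<1$ and $\lambda_h>L_h(\tau)$, and we show that it cannot occur. In this case $\ell_h(O\setminus S^+)<\lambda_h$. Together with $\ell_h(O)>\ell_h(S^+)$, this gives
$$0\le\ell_h(A\setminus O)<\ell_h(O\setminus S^+)<\lambda_h.$$
A positive value of $\ell_h$ is at least $\ell_{\min}$, so $i_h^*\ge1$. As $h$ is not short, $Z_h\ge5$. By (5),
$$\ell_h(A\setminus O)\ge\frac{\lambda_h}4(Z_h-s_h)\ge\lambda_h,$$
a contradiction. ∎

### D. Obtaining a Surplus

A *sweep* with budget $B$ visits levels $t=0,1,\dots,J$. At level $t$, it repeats rounds with $k=k_t=2^{J-t}$ until one succeeds. Each round is planned afresh from the current state. The expected number of rounds is at most $2(J+1)$, so the expected cost is at most $2048DG(J+1)B$. For the analysis we let a sweep run to its end even if the goal is reached, which only overstates its cost.

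The next lemma says that a $B$-policy is unlikely to be ahead of the sweep unless the sweep has also removed a comparable amount of mass that the $B$-policy left.

**Lemma 7.** *Fix a $B$-policy and any history before a sweep. Let $T$ be the set of all second-stage actions performed by the end of the sweep. With conditional probability at least $13/16$,*
$$F(O)-F(T)\le16n^3\,\big(F(T\cup O)-F(O)\big). \tag{7}$$

*Proof.* Let $\theta_t$ be the threshold of the successful round at level $t$. Since $W\le n<k_0$, we have $\theta_0=\tau_0$. Call a level $t<J$ a *rise* if $\theta_{t+1}\ge8\theta_t$. Ratios of thresholds are powers of two, so at any other level $\theta_{t+1}\le4\theta_t$.

At most two rounds are *relevant*: the successful round at level $J$, and the successful round at the last rise, if there is one.

**Step 1: the relevant rounds charge $O$ little.** The last rise is known only at the end of the sweep, so we cannot apply (6) to it directly. Instead, we give each action $a$ not performed before the sweep a list of at most three rounds. If $a$ is performed at level $s$, its list consists of those of the following that exist:

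- the round in which $a$ is performed;
- the successful round at level $s-1$;
- the successful round at the last rise among levels $0,\dots,s-2$.

If $a$ is never performed, its list consists of the relevant rounds. A relevant round that is missing from the list begins after $a$ has been performed, and so charges $a$ nothing.

Let $\bar\alpha_a$ be the sum of the charge functions for $a$ in the listed rounds. This function is determined before the sweep observes $X_a$. Thus it depends only on the coins and on the observations of other actions. The event $a\in O$ also depends only on the observations of other actions. By independence and (6),
$$\mathbb E\sum_{a\in O}\bar\alpha_a(X_a)\le\sum_a\frac{3c(a)}{16B}\,\mathbb P(a\in O)\le\frac3{16},$$
where $\bar\alpha_a=0$ for actions performed before the sweep. So with probability at least $13/16$ the sum is below $1$, and Lemma 6(ii) applies to $O$ in every relevant round. We prove (7) on this event.

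**Step 2: the last level.** Here $k=1$. By Lemma 6(ii), each $h$ has either $\ell_h(O)\le\ell_h(T)$ or $\ell_h(O\setminus T)<L_h^T(\theta_J)$. In the second case,
$$g_h(\ell_h(T\cup O))-g_h(\ell_h(T))<\theta_J. \tag{8}$$
Summing over $h$ gives
$$F(O)-F(T)\le n\theta_J. \tag{9}$$
If there is no rise, then $\theta_J\le4^J\tau_0=\mu$. By (3), the left side of (8) is then zero. So $F(O)\le F(T)$, and (7) holds.

**Step 3: the last rise.** Let $t$ be the last rise, and put $\sigma=\theta_{t+1}/4\ge2\theta_t$. Suppose the successful round at level $t+1$ starts from $S'$ and performs $A'$. Define
$$b_h=L_h^{S'}(\sigma/2),\qquad b'_h=L_h^{S'}(\sigma),\qquad d_h=\max\{0,\ \ell_h(O)-\ell_h(S')\},$$
$$y_h=\min\{1,\ d_h/b_h\},\qquad y'_h=\min\{1,\ \ell_h(A')/b_h'\}.$$

Suppose the successful round at level $t$ went from $S$ to $S^+\subseteq S'$. Then $b_h\ge L_h^S(\theta_t)$. If $d_h>0$, then $\ell_h(O)>\ell_h(S^+)$ and $d_h\le\ell_h(O\setminus S^+)$. So Lemma 6(ii) at level $t$ gives $\sum_hy_h\le k_t/4=k_{t+1}/2$. Since $\theta_{t+1}>\tau_0$, Lemma 6(i) at level $t+1$ gives $\sum_hy_h'\ge k_{t+1}$. Hence
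$$\sum_{h:\ y_h'>y_h}(y'_h-y_h)\ge\tfrac12. \tag{10}$$

Take $h$ with $y_h'>y_h$, and write $\gamma=\gamma_h^{S'}$. Then $b_h<b_h'<\infty$ and $d_h=y_hb_h$. By continuity, $\gamma(b_h)=\sigma/2$ and $\gamma(b_h')=\sigma$. So the chord of $\gamma$ over $[b_h,b_h']$ has slope at least $\sigma/(2b_h')$.

The endpoints of $[y_hb_h,\,y_h'b_h']$ are at most the corresponding endpoints of $[b_h,b'_h]$. By concavity, the chord over this interval is at least as steep. The interval has length at least $(y_h'-y_h)b_h'$. Therefore
$$g_h(\ell_h(T\cup O))-g_h(\ell_h(O))\ \ge\ \gamma(y'_hb_h')-\gamma(y_hb_h)\ \ge\ (y_h'-y_h)\,\sigma/2.$$
For every other $h$ the left side is nonnegative. Summing and using (10),
$$F(T\cup O)-F(O)\ge\sigma/4=\theta_{t+1}/16.$$
There is no rise after $t$, and $2^{J-1}\le n$. So $\theta_J\le4^{J-1}\theta_{t+1}\le n^2\theta_{t+1}$. With (9), this proves (7). ∎

### E. Proving the Bound

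A phase with budget $B$ begins with a sweep, which ends at a set $T$. If $d=q-F(T)>0$, put $r=d/(16n^3)$. Then run $\mathrm{Greedy}(1/(16B),\,r)$ on the utility $\min\{F,\,q+r\}$, with target $q+r$. The shortfall for this utility exceeds $r$ exactly when $F<q$.

This utility is adaptive submodular under $\mathbb P_0$. By concavity, the benefit of a given observation only shrinks as other observations are added. By independence, its probability does not change. So Lemma 2 applies.

**Lemma 8.** *Given any history before it, a phase has expected cost at most $KB$, where*
$$K=2048DG(J+1)+16\big(1+\ln(16n^3+1)\big)=O(1+\ln n).$$
*For every $B$-policy, the conditional probability that $F(O)\ge q$ and the phase ends with $F<q$ is at most $1/4$.*

*Proof.* The cost is that of the sweep plus the bound of Lemma 2, with $R_0/r=16n^3+1$.

Inequality (7) fails with probability at most $3/16$. If it holds, with $F(O)\ge q$ and $d>0$, then $F(T\cup O)\ge q+r$. By Lemma 2, the probability that the greedy run stops with $F<q$ although $F(T\cup O)\ge q+r$ is at most $1/16$. ∎

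We can now complete the proof of Theorem 1. Given the state $\psi$ after the first stage, let $\pi_\psi$ follow $\pi^*_{avg}$, reuse the observations in $\psi$ for free, and stop as soon as the goal is reached. It is feasible under both $\mathbb P(\cdot\mid\psi)$ and $\mathbb P_0$. Apply Lemma 8 to $\pi_\psi$ stopped just before its cost exceeds $B_i$. By Lemma 3, the expected cost of the second stage under $\mathbb P_0$ is at most $10K$ times that of $\pi_\psi$.

Applying Lemma 4 to both policies gives a factor of at most $40K$ under $\mathbb P(\cdot\mid\psi)$. Averaged over $\psi$, the cost of $\pi_\psi$ is at most $c_{avg}(\pi^*_{avg})$. Together with (2), the two-stage policy has average cost at most
$$40\big(1+\ln(2n^2)+K\big)\,c_{avg}(\pi^*_{avg})=O(1+\ln n)\,c_{avg}(\pi^*_{avg}).$$

Next we check feasibility and running time. The number $N$ is polynomial and $L_h^S$ has a closed form, so each round takes polynomial time. Once $B\ge\sum_ac(a)$, each phase reaches the goal with probability at least $3/4$ under $\mathbb P_0$. So the expected number of rounds is polynomial under $\mathbb P_0$. Rounds begin only before the goal is reached, so the proof of Lemma 4 shows that this number at most doubles under the true law. The same proof shows that an observation of $\mathbb P_0$-probability zero reaches the goal at once. Thus the policy is well defined and feasible.

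Finally, let $\pi$ simulate the two-stage policy and $\pi^{greedy}$, each with its own history. An observation requested by both is obtained once. At each step, $\pi$ advances the policy whose total cost after its next action is smaller, and it stops when either one reaches the goal. Neither simulation ever spends more than the full cost of the other. So on every realization, $\pi$ costs at most twice the smaller of their two costs. This proves both claims of Theorem 1. ∎
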